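\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\SP}{\Sigma_2^{\rm P}}

\begin{document}
\title{A Sharp Threshold for Monotone Sparsity in $L_2$-$L_p$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $0<p<1$, a sparser minimizer of $\|Ax-b\|_2^2+\lambda\|x\|_p^p$ is usually sought by raising $\lambda$. We ask how many nonzero entries a global minimizer can \emph{gain} when $\lambda$ is raised. If $A$ has $n$ unit columns and $\|A^TA-I\|=\epsilon$, we show that the gain is at most $(c_p+O(\epsilon^{1/3}))\epsilon n$, where $c_p=\frac{2p}{2-p}\sqrt{2/7}$, and that this constant is best possible. In contrast, there is no gain for $p=0$, and the gain is $O(\epsilon^2n)$ for $p=1$. For large $n$, the support size is therefore monotone below the threshold $c_p\epsilon n=1$. Just above it, the support size can oscillate $2^{\Omega(n)}$ times. The complexity of choosing $\lambda$ changes at the same threshold: detecting, up to a tolerance, whether some $\lambda$ in an interval violates a sparsity requirement is in ${\rm P}^{\rm NP}$ below it and $\SP$-complete above it.
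\end{abstract}

\section{Introduction}

Let $A\in R^{m\times n}$, $b\in R^m$ and $0<p<1$ be given. We study the family of $L_2$-$L_p$ problems
\begin{equation}\label{pp}
\mbox{Minimize}_x\quad f_\lambda(x):=\|Ax-b\|^2+\lambda P(x),\qquad P(x):=\sum_{i=1}^n|x_i|^p,
\end{equation}
indexed by $\lambda>0$. A \emph{minimizer} always means a global minimizer, that is, a bridge estimator. We call $A$ \emph{standardized} if its columns have unit length.

The purpose of $\lambda$ is to control the support size $\|x\|_0$. Using the lower bound theory of \cite{CXY}, Chen, Ge, Wang and Ye \cite{CGWY} gave an explicit number $\beta(k)$ such that, for all $\lambda\ge\beta(k)$, every minimizer has fewer than $k$ nonzero entries. They also proved that (\ref{pp}) is strongly NP-hard for each fixed $\lambda$; see \cite{Chen17} for an extension to other concave penalties. The number $\beta(k)$ depends on the data only through norms, so one would like to improve it by computation. Suppose that (\ref{pp}) has been solved for one value of $\lambda$ and that the minimizer is sparse. Must the minimizers for larger values be as sparse? If not, how much denser can they be?

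For $p=0$ the support size is always monotone. For the Lasso ($p=1$) it is monotone under the positive cone condition of Efron et al.\ \cite{Efron}, and more generally when $(A^TA)^{-1}$ is diagonally dominant \cite{Duan}, but monotonicity fails in general \cite{KR}. For $0<p<1$, Yukawa and Amari \cite{YA} showed that the path of minimizers is discontinuous, and studied paths of critical points in its place. We know of no earlier condition for monotone sparsity of bridge estimators beyond orthogonal designs.

We answer the question for standardized designs, to first order in $\epsilon=\|A^TA-I\|$. Put
\[
\kappa_p=\frac{2p}{2-p},\qquad c_p=\kappa_p\sqrt{2/7}.
\]
Raising $\lambda$ increases the support size by at most $(c_p+o(1))\epsilon n$ as $\epsilon\to0$, and $c_p$ cannot be lowered. We also obtain a sharp bound that does not involve $n$ and applies to under-determined systems. The effect is of first order in $\epsilon$, whereas for the Lasso it is at most of second order.

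We then show that $c_p\epsilon n=1$ is a computational threshold as well. Below it, a sparsity requirement over a range of parameters can be checked at one endpoint. Above it, the check is complete for the second level of the polynomial hierarchy. Unless the hierarchy collapses, it then cannot be done in polynomial time even with an NP oracle, although such an oracle minimizes $f_\lambda$ to any prescribed accuracy. The closest earlier results concern the Lasso. Mairal and Yu \cite{MY} constructed exponentially long Lasso paths, and Sharma \cite{Sharma} used them to prove that tuning $\lambda$ for zero validation error is NP-complete. As in \cite{Sharma}, we let $\lambda$ run through all assignments of a set of Boolean variables. The designs in those papers are exponentially ill-conditioned, while ours are within $O(1/n)$ of orthonormal.

Section 2 proves the upper bound, and Section 3 shows that it is sharp. Section 4 contains the complexity results and the exponential oscillation. Section 5 compares them with the cases $p=0$ and $p=1$.

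Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|E\|_\infty$ is the largest absolute row sum of a matrix $E$. Constants in $O(\cdot)$ depend only on $p$.

\section{Raising the parameter $\lambda$ and the support size}

Let $x$ minimize $f_\lambda$ and $y$ minimize $f_\mu$, where $\lambda>\mu$. Adding $f_\lambda(x)\le f_\lambda(y)$ and $f_\mu(y)\le f_\mu(x)$ gives $P(x)\le P(y)$. The following theorem says how much of this monotonicity passes to the support size.

\begin{theorem}\label{upper}
There is a constant $C=C(p)$ with the following property. Let $A$ be standardized, let $\lambda>\mu>0$, and let $x$ and $y$ minimize $f_\lambda$ and $f_\mu$. Let $T$ be the union of their supports, $k=\|x\|_0$, and $\epsilon\ge\|A_T^TA_T-I\|$. Then
\begin{equation}\label{main}
\|x\|_0-\|y\|_0\le(\kappa_p+C\epsilon^{1/3})\,\epsilon\,\min\left\{\sqrt{2/3}\;k,\ \sqrt{2/7}\;n\right\}.
\end{equation}
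\end{theorem}

We begin with some facts about the scalar problem. Write
\[
E=A^TA-I,\qquad c=A^Tb,\qquad \psi_\lambda(t,u)=t^2-2ut+\lambda|t|^p .
\]
For any $x,z,\lambda,\lambda'$, and with $u=c-Ex$, expanding the square gives
\begin{equation}\label{id}
f_{\lambda'}(z)-f_\lambda(x)=\sum_i\big[\psi_{\lambda'}(z_i,u_i)-\psi_\lambda(x_i,u_i)\big]+(z-x)^TE(z-x).
\end{equation}
The diagonal of $E$ is zero, so each entry $x_i$ of a minimizer minimizes $\psi_\lambda(\cdot,u_i)$. Set
\[
\rho_\lambda=(\lambda(1-p))^{1/(2-p)},\qquad \tau=\frac{2-p}{2(1-p)},\qquad \lambda_0=\frac1{1-p}.
\]
The following thresholding rule is well known; see, e.g., \cite{MS}. Zero minimizes $\psi_\lambda(\cdot,u)$ if and only if $|u|\le\tau\rho_\lambda$. A nonzero minimizer exists if and only if $|u|\ge\tau\rho_\lambda$. It then equals $\sgn(u)\,t(|u|,\lambda)$, where $t(u,\lambda)$ is the larger positive root of
\[
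t+\tfrac12\lambda p\,t^{p-1}=u,
\]
and its magnitude lies in $[\rho_\lambda,|u|]$. In both cases the minimizer is within $\tau\rho_\lambda$ of $u$.

We have $\rho_{\lambda_0}=t(\tau,\lambda_0)=1$ and $1+\lambda_0=2\tau$. The function $W(t):=\psi_{\lambda_0}(t,\tau)$ is nonnegative and vanishes exactly at $0$ and $1$. Implicit differentiation gives
\begin{equation}\label{der}
\frac{\partial t}{\partial u}=\frac1{1-\frac12\lambda p(1-p)t^{p-2}},\qquad
\frac{\partial (t^p)}{\partial u}=-2\frac{\partial t}{\partial\lambda}=pt^{p-1}\frac{\partial t}{\partial u}.
\end{equation}
The denominator exceeds $1/2$ at $(\tau,\lambda_0)$, and it grows when $u$ increases or $\lambda$ decreases. Hence there is $\Delta_0\in(0,1/2)$ such that $t$ is smooth on $\{u\ge(1-\Delta_0)\tau,\ 0<\lambda\le\lambda_0\}$, with bounded first derivatives. On this set $t^p$ is increasing and concave in $u$, with bounded second derivative. At $u=\tau$ we have $t\ge1$ and $\partial(t^p)/\partial u\le\kappa_p$.

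\begin{proof}[Proof of Theorem \ref{upper}]
Assume that $D:=\|x\|_0-\|y\|_0>0$. Deleting the columns outside $T$ preserves the optimality of $x$ and $y$, so we may work in $R^T$, where $|T|\le2k$. Since $D\le k\le n$, we may assume $\epsilon\le\Delta_0^3$ by enlarging $C$, and it suffices to prove (\ref{main}) with $C=0$ up to an additive error $O(\epsilon^{4/3}k)$. After rescaling $b$, $x$, $y$ and the parameters, we have $\lambda=\lambda_0$ and $\rho_\mu=1-\Delta$ with $0<\Delta<1$. Put
\[
u=c-Ex,\qquad v=c-Ey,\qquad d=y-x,\qquad e=v-u=-Ed.
\]
Split $T$ into the set $X$ where only $x$ is nonzero, the set $Y$ where only $y$ is nonzero, and the set $G$ where both are. Then $D=|X|-|Y|$.

\emph{Step 1: first estimates.} The thresholding rule gives $|d_i|\le|e_i|+2\tau$. Together with $\|e\|\le\epsilon\|d\|$, this yields $\|e\|=O(\epsilon\sqrt k)$. For $i\in X$ we have $|u_i|\ge\tau$ and $|v_i|\le(1-\Delta)\tau$, so $|e_i|\ge\Delta\tau$. Thus $D\le|X|=O(\epsilon^2k/\Delta^2)$, which proves the theorem when $\Delta\ge\epsilon^{1/3}$. From now on $\Delta<\epsilon^{1/3}$.

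Let $s_i=\sgn(d_i)$ on $X\cup Y$ and $s_i=0$ on $G$. Define the nonnegative margins $g_i=|u_i|-\tau$ on $X$ and $g_i=\tau-s_iu_i$ on $Y$. Then
\begin{equation}\label{margin}
s_ie_i\ge g_i\quad(i\in X),\qquad -\Delta\tau\le|v_i|-\tau=s_ie_i-g_i\quad(i\in Y).
\end{equation}
Since $t$ has bounded derivatives, $|x_i|=1+O(|e_i|)$ on $X$ and $|y_i|=1+O(|e_i|+\Delta)$ on $Y$. On $G$ we have $d_i=O(|e_i|+\Delta)$ if $x_iy_i>0$, and $|d_i|\le|u_i|+|v_i|=|e_i|$ otherwise. Hence $\|d-s\|=O(\epsilon^{1/3}\sqrt k)$, and
\begin{equation}\label{eEs}
\|e+Es\|=O(\epsilon^{4/3}\sqrt k).
\end{equation}

\emph{Step 2: exchanging the supports.} Let $z_i=0$ on $X$, $z_i=s_i$ on $Y$, and $z_i=x_i$ on $G$. Then $\|z-x-s\|=O(\epsilon\sqrt k)$. On $Y$ we have $\psi_{\lambda_0}(s_i,u_i)=2g_i$. On $X$ we have
\[
-\psi_{\lambda_0}(x_i,u_i)=2g_i|x_i|-W(|x_i|)\le2g_i+O(e_i^2).
\]
By (\ref{id}),
\[
0\le f_{\lambda_0}(z)-f_{\lambda_0}(x)\le2\sum_{X\cup Y}g_i+s^TEs+O(\epsilon^2k).
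\]
Using (\ref{eEs}), and $s_ie_i\ge0$ on $X$, we obtain
\begin{equation}\label{swap}
\sum_{X\cup Y}g_i\ge\frac12\sum_Ys_ie_i-O(\epsilon^{4/3}k).
\end{equation}

\emph{Step 3: exchanging the parameters.} Let $x'$ have the signs of $x$, with nonzero magnitudes $t(|u_i|,\mu)$. Let $y'$ have the signs of $y$, with nonzero magnitudes $t(|v_i|,\lambda_0)$. Each entry moves by $O(\lambda_0-\mu)$, and $\lambda_0-\mu=O(\Delta)$. For $a\ge(1-\Delta)\tau$, define
\[
\phi(a)=\frac1{\lambda_0-\mu}\int_\mu^{\lambda_0}t(a,l)^p\,dl .
\]
The derivative of $\psi_l(t(a,l),a)$ with respect to $l$ is $t(a,l)^p$. Therefore (\ref{id}) gives
\begin{equation}\label{exch}
0\le\frac{[f_{\lambda_0}(y')-f_\mu(y)]+[f_\mu(x')-f_{\lambda_0}(x)]}{\lambda_0-\mu}
=\sum_{Y\cup G}\phi(|v_i|)-\sum_{X\cup G}\phi(|u_i|)+O(\epsilon\Delta k).
\end{equation}
The function $\phi$ is increasing and concave, $\phi''$ is bounded, $\phi(\tau)\ge1$, and $\phi'(\tau)\le\kappa_p$. With (\ref{margin}), this implies
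\begin{align*}
\phi(|u_i|)&\ge\phi(\tau)+\phi'(\tau)g_i-O(e_i^2)&&(i\in X),\\
\phi(|v_i|)&\le\phi(\tau)+\phi'(\tau)(s_ie_i-g_i)&&(i\in Y),\\
\phi(|v_i|)-\phi(|u_i|)&\le(\kappa_p+O(\Delta))|e_i|&&(i\in G).
\end{align*}
Substitute these into (\ref{exch}), and use (\ref{swap}) and $\|e\|_1=O(\epsilon k)$. The result is
\[
D\le D\phi(\tau)\le\kappa_p\Big(\frac12\sum_Y|e_i|+\sum_G|e_i|\Big)+O(\epsilon^{4/3}k).
\]

\emph{Step 4: counting.} Let $M=|X|+|Y|=\|s\|^2$. By the Cauchy--Schwarz inequality and (\ref{eEs}),
\[
D\le\kappa_p\,\epsilon\sqrt{M(|Y|/4+|G|)}+O(\epsilon^{4/3}k).
\]
Since $|Y|\le M/2\le|X|$, we have $|G|\le\min\{k-M/2,\ n-M\}$. The quantity under the root is thus at most $M(k-3M/8)\le2k^2/3$, and also at most $M(n-7M/8)\le2n^2/7$.
\end{proof}

\noindent{\bf Remark 1}\, The left side of (\ref{main}) is an integer. So if $c_p\epsilon n\le1-\gamma$ for a fixed $\gamma>0$ and $n$ is large, the support size is nonincreasing in $\lambda$ for every $b$. For an under-determined system, $\epsilon$ may be taken to be the restricted isometry constant of order $2k$. Lowering $\lambda$ then shrinks a support of size $k$ by at most a fraction $(\kappa_p\sqrt{2/3}+O(\epsilon^{1/3}))\epsilon$, however large $n$ is.

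\section{The bound is sharp}

Neither constant in (\ref{main}) can be improved. This holds for a gain of a single entry as well as for a gain proportional to $n$.

\begin{theorem}\label{sharp}
For every $\gamma>0$ there is $\omega>0$ such that the following holds for $j\in\{1,3\}$ and all integers $1\le r\le\omega N$. There are a standardized instance with $n=(4+j)N+r$ and parameters $\lambda>\mu$ whose minimizers have $k=(2+j)N+r$ and $k-r$ nonzero entries, respectively, while
\[
\kappa_p\|A^TA-I\|\,N\sqrt{4j+2}\le(1+\gamma)r .
\]
\end{theorem}

As $r/N\to0$, the factor $N\sqrt{4j+2}$ is asymptotic to $\sqrt{2/3}\,k$ for $j=1$, and to $\sqrt{2/7}\,n$ for $j=3$.

Two lemmas are needed, and both are stated in the form required by Section 4. Call a polynomial \emph{multilinear quadratic} if it has degree at most two and no terms $z_i^2$. For such a polynomial $Q$, consider
\begin{equation}\label{form}
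F(z)=\sum_iW(z_i)+Q(z)=z^T(I+E)z-2c^Tz+\lambda_0P(z)+\mbox{const}.
\end{equation}
The symmetric matrix $E$ defined by this identity has zero diagonal. If $\|E\|<1$, then up to a constant $F$ is $f_{\lambda_0}$ for the standardized data $A=(I+E)^{1/2}$ and $b=A^{-1}c$.

Since $W''(1)=2-p>1$, we can fix a rational $\zeta\in(0,1/4]$ such that $W''\ge1$ on $[1-\zeta,1+\zeta]$. To a pattern $\xi\in\{0,1\}^n$ we attach the \emph{box}
\[
B_\xi=\{z:\ z_i=0\mbox{ if }\xi_i=0,\ \ |z_i-1|\le\zeta\mbox{ if }\xi_i=1\}.
\]
If $\|E\|\le1/4$, the restriction of $F$ to any box has Hessian at least $I/2$.

We call $z$ a \emph{$\delta$-minimizer} of $f_\lambda$ if $f_\lambda(z)\le\min f_\lambda+\delta$ and all its nonzero entries have magnitude at least $\rho_\lambda/2$. Every minimizer is a $\delta$-minimizer.

\begin{lemma}\label{box}
There is $\sigma=\sigma(p)\in(0,1/4]$ such that, if $\delta$, $|\lambda-\lambda_0|$, $\|E\|_\infty$ and $\max_i|c_i-\tau|$ are all at most $\sigma$, then every $\delta$-minimizer of $f_\lambda$ lies in a box.
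\end{lemma}
\begin{proof}
Let $z$ be a $\delta$-minimizer and $u=c-Ez$. Setting $z_i$ to zero and using (\ref{id}) shows that $\psi_\lambda(z_i,u_i)\le\delta$, so $|z_i|\le2|u_i|+1$. For small $\sigma$ this gives $\|z\|_\infty=O(1)$, then $u_i=\tau+O(\sigma)$, and then $W(z_i)=O(\sigma)$. Hence $z_i$ is within $\zeta$ of $0$ or $1$. In the first case $z_i=0$, because $\zeta<\rho_\lambda/2$.
\end{proof}

The next lemma gives an instance with two tied minimizers, in which the difference of the support sizes and the difference of the penalties are prescribed independently. We call it an $(N,r,w)$-\emph{switch}.

\begin{lemma}\label{switch}
Let $0<\eta\le1/2$. There is $\omega_0=\omega_0(p,\eta)\in(0,1]$ with the following property. Let $j\in\{1,3\}$, let $N\ge1$ and $r\ge0$ be integers, and let $w\ge0$ satisfy $0<r+w\le\omega_0N$. Put
\[
\theta_*=\frac{r+w}{\kappa_p((4j+2)N-1)} .
\]
Then there are a function $F$ of the form (\ref{form}) in $(4+j)N+r$ variables, and distinct patterns $\xi^0,\xi^1$ with $(2+j)N$ and $(2+j)N+r$ ones, such that:
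\begin{description}
\item{(1)} $\|E\|\le(1+\eta)\theta_*(\sqrt{4j+2}+\eta/2+1/N)$, and $\|E\|_\infty,\ \max_i|c_i-\tau|\le\sigma/2$.
\item{(2)} The minimizers $z^0,z^1$ of $F$ on $B_{\xi^0},B_{\xi^1}$ satisfy $F(z^0)=F(z^1)$ and $P(z^0)-P(z^1)=w$.
\item{(3)} On every other box, $F\ge F(z^0)+\eta\theta_*/14$.
\end{description}
For fixed rational $p$ and $\eta$, and rational $w$, the data $E,c,z^0,z^1$ can be computed to $L$ bits in time polynomial in $L$, $N$ and the length of $w$.
\end{lemma}

\begin{proof}
Divide the variables into three groups of sizes $2N$, $2N+r$ and $jN$, and let $\alpha_1,\alpha_2,\alpha_3$ be the averages of $z$ over the groups. Let $\xi^0$ be the indicator of groups 1 and 3, and $\xi^1$ the indicator of groups 2 and 3. Expand
\begin{equation}\label{H}
\begin{split}
N\Big[&4\alpha_1(1-\alpha_1)+\eta\big(\alpha_1\alpha_2+(1-\alpha_1)(1-\alpha_2)\big)\\
&+(1-\alpha_3)\big(15+(4j-2)\alpha_1-(4j+2)\alpha_2\big)+(j-\tfrac12)(1-\alpha_3)^2\Big]
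\end{split}
\end{equation}
and replace each $z_i^2$ by $z_i$. The result $H$ is multilinear quadratic and agrees with (\ref{H}) on patterns. Let $J$ be the symmetric matrix of its quadratic part. We take
\[
Q=\theta\tilde H,\qquad \tilde H=H+\chi N\alpha_1,\qquad |\theta-\theta_*|\le\eta\theta_*,\quad|\chi|\le1,
\]
where $\theta$ and $\chi$ are chosen below. Note that $\theta=O(\omega_0)$.

\emph{The norm.} For $r=\eta=0$, the quadratic part of (\ref{H}), written in the normalized indicator vectors of the groups, has the matrix
\[
\begin{pmatrix}-2&0&\frac{1-2j}{\sqrt{2j}}\\[3pt] 0&0&\frac{1+2j}{\sqrt{2j}}\\[3pt] \frac{1-2j}{\sqrt{2j}}&\frac{1+2j}{\sqrt{2j}}&1-\frac1{2j}\end{pmatrix}.
\]
Its eigenvalues are $\pm\sqrt{4j+2}$ and $-1-1/(2j)$. Taking $r>0$ multiplies the second row and column by a factor less than one, which does not increase the norm. The term in $\eta$ adds at most $\eta/2$ to the norm, and deleting the diagonal adds at most $1/N$. The entries of $J$ are $O(1/N)$ and the linear coefficients of $\tilde H$ are $O(1)$. This proves (1).

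\emph{Minimizers on the boxes.} Let $z^\xi$ minimize $F$ on $B_\xi$, with value $V(\xi)$. On $[0,2]^n$, each $\partial_i\tilde H$ is $O(1)$ and is $O(1)$-Lipschitz in the maximum norm. Since $\pm W'(1\pm\zeta)\ge\zeta$, the point $z^\xi$ is relatively interior for small $\theta$. Stationarity gives
\begin{equation}\label{zxi}
z^\xi_i=1-\frac{\theta\,\partial_i\tilde H(\xi)}{2-p}+O(\theta^2)\quad(\xi_i=1),\qquad V(\xi)=\theta\tilde H(\xi)+O(\theta^2N).
\end{equation}
Suppose that $\xi$ and $\xi'$ differ only in entry $i$. Replacing $z_i^\xi$ by $\xi'_i$ gives a point of $B_{\xi'}$ and does not increase $\sum W$. It changes $\tilde H$ by $(\xi_i'-z_i^\xi)\partial_i\tilde H(z^\xi)=\tilde H(\xi')-\tilde H(\xi)+O(\theta)$. The same holds with $\xi$ and $\xi'$ interchanged, so
\begin{equation}\label{flip}
V(\xi')-V(\xi)=\theta\big(\tilde H(\xi')-\tilde H(\xi)\big)+O(\theta^2).
\end{equation}

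\emph{The tie and the gap.} We have $H(\xi^0)=H(\xi^1)=0$, so $V(\xi^0)-V(\xi^1)=\theta N(\chi+O(\theta))$. This difference is continuous in $(\theta,\chi)$. It is strictly increasing in $\chi$, because $\alpha_1>0$ on $B_{\xi^0}$ and $\alpha_1=0$ on $B_{\xi^1}$. Hence it has a unique zero $\chi(\theta)=O(\theta)$, which is continuous in $\theta$. We set $\chi=\chi(\theta)$.

For a pattern $\xi$, put $a=\alpha_1+1-\alpha_2\in[0,2]$. Then
\[
\alpha_1\alpha_2+(1-\alpha_1)(1-\alpha_2)=a-2\alpha_1(1-\alpha_2)\ge\tfrac12a(2-a)\ge\tfrac12\min\{a,2-a\}.
\]
Let $d(\xi)$ be the Hamming distance from $\xi$ to $\{\xi^0,\xi^1\}$. No group has more than $3N$ elements, so
\[
H(\xi)\ge N\big[\tfrac\eta2\min\{a,2-a\}+1-\alpha_3\big]\ge\eta\,d(\xi)/6 .
\]
Summing (\ref{flip}) along a shortest path gives $V(\xi)-V(\xi^0)\ge(\eta\theta/6-O(\theta^2))d(\xi)$. For small $\omega_0$ this proves (3).

\emph{The penalties.} By (\ref{zxi}),
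\[
P(z^\xi)=\|\xi\|_0-\tfrac12\kappa_p\theta\,\xi^T\nabla H(\xi)+O(\theta^2N),
\]
and $\xi^T\nabla H(\xi)=\xi^TJ\xi+H(\xi)-H(0)$. The quadratic part of (\ref{H}) is larger at $\xi^1$ than at $\xi^0$ by $(8j+4)N$. Deleting the diagonal lowers this difference by $2$. Therefore
\[
P(z^0)-P(z^1)=-r+(r+w)\frac{\theta}{\theta_*}(1+O(\theta)).
\]
For small $\omega_0$, this continuous function of $\theta$ takes the value $w$ between $(1-\eta)\theta_*$ and $(1+\eta)\theta_*$. This proves (2).

\emph{Computation.} By uniqueness, $z^0$ and $z^1$ are constant on each group. There are thus six unknowns: $\theta$, $\chi$ and four values in $[1-\zeta,1+\zeta]$. They are subject to their bounds, four stationarity equations and the two equations in (2), and every solution of this system yields (1)--(3). For rational $p$, taking suitable roots of the four values as unknowns makes the system polynomial, of fixed size and degree. A solution of such a bounded system can be approximated to $L$ bits in time polynomial in $L$ and the length of the coefficients \cite{Renegar}.
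\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take an $(N,r,\eta)$-switch with $\omega=\min\{\eta,\omega_0/2\}$. Then $1/N\le\eta$, and part (1) of Lemma \ref{switch} gives the required norm bound when $\eta$ is small in terms of $\gamma$. By Lemmas \ref{box} and \ref{switch}, the minimizers at $\lambda_0$ are exactly $z^0$ and $z^1$.

As $\lambda\downarrow\lambda_0$, minimizers of $f_\lambda$ can accumulate only at these two points. Their penalty is at most $P(z^1)<P(z^0)$, so they converge to $z^1$. Their nonzero entries are at least $\rho_\lambda$ in magnitude, so they eventually have the support of $z^1$. Likewise, minimizers for $\mu$ slightly below $\lambda_0$ have the support of $z^0$.
\end{proof}

\noindent{\bf Example 3.1} For $p=1/2$ we have $\kappa_p=2/3$ and $1/c_p=2.806\ldots$. For large $n$, sparsity is monotone on every standardized design with $\|A^TA-I\|\le2.80/n$. This is false with $2.81$ in place of $2.80$.

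\section{Choosing $\lambda$ is $\SP$-hard above the threshold}

In this section $p$ is a fixed rational number and all data are rational. Recall that $\SP={\rm NP}^{\rm NP}$. To keep the exact comparison of algebraic numbers out of the question, we use a promise problem with a tolerance.

\medskip\noindent{\bf Sparsity violation problem.} Given $A$, $b$, $k$, $0<\beta\le\beta'$ and $\delta>0$, all in binary, distinguish between the following cases.
\begin{description}
\item{Yes:} for some $\lambda\in[\beta,\beta']$, a minimizer has at least $k$ nonzero entries.
\item{No:} for every $\lambda\in[\beta,\beta']$, every $\delta$-minimizer has fewer than $k$ nonzero entries.
\end{description}

\begin{theorem}\label{dich}
Fix $\gamma\in(0,1)$, and consider standardized designs with $\epsilon=\|A^TA-I\|$.
\begin{description}
\item{(1)} On designs with $c_p\epsilon n\le1-\gamma$, the sparsity violation problem is in ${\rm P}^{\rm NP}$.
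\item{(2)} On designs with $c_p\epsilon n\le1+\gamma$, it is $\SP$-complete.
\item{(3)} On the latter designs, it is $\SP$-hard to decide whether some $\lambda>0$ has a minimizer with exactly $k$ nonzero entries. It is $\Pi_2^{\rm P}$-hard to decide whether all minimizers for all $\lambda\ge\beta$ have fewer than $k$ nonzero entries.
\end{description}
\end{theorem}

The last question is whether a given $\beta$ can replace the bound $\beta(k)$ of \cite{CGWY} for the data at hand. The hardness statements follow from a more precise result, in which the support size traces out a prescribed Boolean function as $\lambda$ increases.

Let $\varphi(U,V)$ be a circuit of NAND gates, with $U=(U_0,\dots,U_{\ell-1})$ and $\ell\ge1$. Let $|\varphi|$ be its number of inputs and gates, and put $s(U)=\sum_i2^iU_i$. Deciding whether $\varphi(U,\cdot)$ is unsatisfiable for some $U$ is $\SP$-complete \cite{Stock}.

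\begin{theorem}\label{encode}
For every $\gamma>0$ there are $\omega>0$ and a polynomial-time algorithm as follows. Its input is $\varphi$ and positive integers $N,r$ in unary, with $r+|\varphi|\le\omega N$. Its output is a standardized $A\in R^{n\times n}$ with
\[
7N\le n\le8N,\qquad c_p\|A^TA-I\|\,n\le(1+\gamma)r,
\]
together with $b$, $k$ and $\delta,\Lambda>0$, such that the following statements hold.
\begin{description}
\item{(1)} For each $U$, every minimizer at $\lambda=\lambda_0+s(U)\Lambda$ has $k$ nonzero entries if $\varphi(U,\cdot)$ is unsatisfiable, and $k-r$ otherwise.
\item{(2)} Suppose that $\varphi(U,\cdot)$ is satisfiable for every $U$. Then all $\delta$-minimizers for $\lambda\in[\lambda_0,\lambda_0+2^\ell\Lambda]$, and all minimizers for $\lambda\ge\lambda_0$, have at most $k-r$ nonzero entries. Moreover, no minimizer for any $\lambda>0$ has support size strictly between $k-r$ and $k+r$.
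\end{description}
\end{theorem}

\begin{proof}
We may assume $\gamma\le1/2$. We fix a rational $\eta$, small in terms of $\gamma$, and then a sufficiently small $\omega\le\min\{\eta,\omega_0\}$. All switches use $j=3$.

\emph{The circuit.} Add an input $o$ and three gates so that the circuit computes $o\vee\varphi$. Give each gate a Boolean variable. For a gate with inputs $X,Y$ and variable $Z$, Rosenberg's polynomial \cite{Ros}
\[
XY-2(X+Y)(1-Z)+3(1-Z)
\]
is zero if $Z=1-XY$ and a positive integer otherwise. Let $\Phi(U,V',o)$ be the sum of these polynomials and of $1-Z_{\rm out}$, where $V'\in\{0,1\}^{\ell'}$ collects $V$ and the gate variables. Then $\min_{V'}\Phi=0$ if and only if $o=1$ or $\varphi(U,\cdot)$ is satisfiable.

\emph{The blocks.} Put $w=2^{-\ell}r/(6N)$ and $w'=w/(100\ell'2^\ell)$. Let $F_0$ be the sum of the following functions, on disjoint sets of variables:
\begin{itemize}
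\item an $(N,r,0)$-switch for $o$;
\item a $(1,0,2^iw)$-switch for each $U_i$;
\item a $(1,0,w')$-switch for each $V'_i$;
\item the function $W$ of each of $6r$ single variables, divided into sets $I_1$ and $I_2$ of sizes $2r$ and $4r$.
\end{itemize}
Then $n=7(N+r+\ell+\ell')=7N(1+O(\omega))$. Each block has two minimizers, which we call its states $0$ and $1$. Write $\pi_i$ for the states of the single variables. A state vector $S=(U,V',o,\pi)$ determines a minimizer $z^S$ of $F_0$. With $k_0=5(N+\ell+\ell')$,
\begin{equation}\label{sizes}
\|z^S\|_0=k_0+ro+\sum_i\pi_i,\qquad P(z^S)=\mbox{const}-w\,s(U)-w'\sum_iV_i'+\sum_i\pi_i .
\end{equation}
On a box that contains no $z^S$, we have $F_0\ge\min F_0+\Gamma$, where $\Gamma$ is the least of the gaps in Lemma \ref{switch}(3). We set $k=k_0+3r$.

\emph{The coupling.} Put $\nu_1=2^\ell-\frac12$ and $\nu_2=-\frac12$. For $\nu\in[-1,2^\ell]$, define
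\begin{equation}\label{R}
R_\nu(S)=2(s(U)-\nu)^2+2\Phi+o+\sum_{a=1}^2\Big[\frac{4(\nu-\nu_a)}w\sum_{i\in I_a}\pi_i+\sum_{i<i'\in I_a}(\pi_i-\pi_{i'})^2\Big].
\end{equation}
On state vectors, $R_0$ agrees with a multilinear quadratic polynomial. The state of a switch equals a chosen entry of its second group, divided by the value of that entry in $z^1$. The state of a single variable is that variable. Substituting these linear functions gives a multilinear quadratic $q$ with $q(z^S)=R_0(S)$.

For a small $h>0$, take the instance whose objective at $\lambda_0$ is $F_0+hq$, and put $\Lambda=4h/w$ and $\delta=h/10$. Its objective at $\lambda_0+\nu\Lambda$ is $F_0+hG_\nu$, where $G_\nu=q+4\nu P/w$. By (\ref{sizes}), $G_\nu(z^S)$ equals $R_\nu(S)$ up to a constant independent of $S$ and an error of at most $4\cdot2^\ell\ell'w'/w=1/25$.

Let $K\ge1$ bound $|G_\nu|$ and the Lipschitz constant of $G_\nu$ on every box, for all $\nu\in[-1,2^\ell]$. Choose $h$ so that
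\[
3hK<\Gamma,\qquad K\sqrt{12hK}\le1/10,\qquad \max\{\delta,2^\ell\Lambda\}\le\sigma,
\]
and so that $hq$ changes $E$ and $c$ by at most $\min\{\sigma,\eta/N\}/4$ in the norm $\|\cdot\|_\infty$. The numbers $K$, $\Gamma$ and $h$ can be taken rational, with polynomially many bits.

\emph{Rational data.} Approximate $(I+E)^{1/2}$ and $(I+E)^{-1/2}c$ using Lemma \ref{switch} and the binomial series. Replace each column of the matrix by a nearby rational unit vector, obtained by rounding its stereographic coordinates. With polynomially many bits, this changes $E$ and $c$ by at most another $\min\{\sigma,\eta/N\}/4$. It also changes the objective on $[0,2]^n$ by at most $h/10$, apart from a constant. These rational data are the output $A$ and $b$.

By Lemma \ref{switch}(1), the norm bound for the switch of $o$ dominates those of the other blocks. Thus
\[
\|A^TA-I\|\le\frac{(1+O(\eta))\,r}{\sqrt{14}\,\kappa_pN},
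\]
which gives the asserted norm bound. For small $\omega$, Theorem \ref{upper} then shows that raising $\lambda$ increases the support size of this instance by at most $2r$.

\emph{Near-minimizers.} Let $z$ be a $\delta$-minimizer at $\lambda_0+\nu\Lambda$, where $\nu\in[-1,2^\ell]$. It lies in a box by Lemma \ref{box}. Comparison with any $z^{S'}$ gives
\[
F_0(z)+hG_\nu(z)\le\min F_0+hG_\nu(z^{S'})+3h/10 .
\]
Hence $F_0(z)\le\min F_0+3hK$, and the box of $z$ contains some $z^S$. Strong convexity gives $\|z-z^S\|^2\le12hK$, so $|G_\nu(z)-G_\nu(z^S)|\le1/10$. Since $F_0(z)\ge\min F_0$, it follows that $G_\nu(z^S)\le G_\nu(z^{S'})+4/10$ for all $S'$. Therefore $z$ has the support of $z^S$ for a state vector satisfying
\begin{equation}\label{near}
R_\nu(S)<\min R_\nu+1 .
\end{equation}

\emph{The support sizes.} The two brackets in (\ref{R}) and the remaining part involve disjoint variables. By (\ref{near}), each of the three is less than its own minimum plus one. Hence $\pi$ is constant on $I_a$. It equals $1$ there if $\nu\le\nu_a-\frac12$, and $0$ if $\nu\ge\nu_a+\frac12$.

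Let $\nu=s(U^*)$ for some $U^*$. Then $\sum\pi_i=2r$. If $\varphi(U^*,\cdot)$ is satisfiable, the minimum of $2(s(U)-\nu)^2+2\Phi+o$ is $0$, so $o=0$. Otherwise the minimum is $1$, while every choice with $o=0$ costs at least $2$, so $o=1$. By (\ref{sizes}), this proves (1).

Now suppose that every $\varphi(U,\cdot)$ is satisfiable. A state vector with $o=1$ can be improved by at least $1$, by keeping $U$ and $\pi$ and changing $V'$ and $o$. So $o=0$ for all $\nu\in[-1,2^\ell]$. The support size is then at most $k_0+2r=k-r$ if $\pi=0$ on $I_2$, which is the case for all $\nu\ge0$. It is at least $k_0+4r=k+r$ otherwise.

It remains to treat parameters outside this window. At $\nu=2^\ell$ the support size is $k_0$, so by Theorem \ref{upper} it is at most $k_0+2r=k-r$ for all larger $\lambda$. At $\nu=-1$ it is $k_0+6r$, so it is at least $k_0+4r=k+r$ for all smaller $\lambda$. This proves (2).
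\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
All the hardness statements follow from Theorem \ref{encode} with $r=1$, $\beta=\lambda_0$ and $\beta'=\lambda_0+2^\ell\Lambda$.

For the upper bounds, note that all minimizers for $\lambda\ge\beta$ satisfy $P(x)\le\|b\|^2/\beta$. On a cube containing this set, $f_\lambda(x)$ is H\"older continuous in $x$ and Lipschitz in $\lambda$. So there is a grid, with polynomially many bits per point, such that rounding to it preserves zeros and changes $f_\lambda$ by at most $\delta/10$ and each entry by at most $\rho_\beta/4$. We evaluate $f_\lambda$ on this grid with error at most $\delta/10$.

For a rational $\lambda\in[\beta,\beta']$, consider the following ${\rm P}^{\rm NP}$ test. Find the least computed value by binary search. Accept if some grid point comes within $\delta/2$ of it and has at least $k$ nonzero entries, all of magnitude at least $\rho_\lambda/2$. Such a point is a $\delta$-minimizer, so the test never accepts a No instance. Conversely, suppose that a minimizer at $\lambda'\in[\beta,\beta']$ has at least $k$ nonzero entries. By rounding that minimizer, the test accepts whenever $|\lambda-\lambda'|\le2^{-L}$, for a polynomially bounded $L$. Guessing $\lambda$ therefore places the problem in $\SP$.

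If $c_p\epsilon n\le1-\gamma$ and $n$ exceeds a constant, Remark 1 shows that it suffices to run the test at $\lambda=\beta$. For bounded $n$, the Yes condition is a first-order sentence over the reals of bounded size and degree, which can be decided in polynomial time \cite{BPR}.
\end{proof}

\noindent{\bf Remark 2}\, Take $\varphi=U_0$, $\ell=\lfloor\omega N/2\rfloor$ and $r\le\omega N/2$ in Theorem \ref{encode}. The support size then alternates between $k$ and $k-r$ a total of $2^{\Omega(n)}$ times. Thus a single path can come within a factor $1+\gamma$ of the gain $c_p\epsilon n$ exponentially often. With $r=1$, this happens arbitrarily close to the threshold of Remark 1.

\section{Comparison with $L_0$ and $L_1$ regularization}

For $p=0$, the inequality $P(x)\le P(y)$ of Section 2 says that the support size is monotone on every design.

For $p=1$, let $A$ be standardized with $\epsilon=\|A^TA-I\|<1$. Define $u,v,d,e$ and $X$ as in the proof of Theorem \ref{upper}, and put $\Delta=(\lambda-\mu)/2$. The vectors $x$ and $y$ are obtained by soft thresholding $u$ and $v$ at $\lambda/2$ and $\mu/2$, so $|d_i|\le|e_i|+\Delta$. Hence $\|e\|\le\epsilon\Delta\sqrt n/(1-\epsilon)$. Since $|e_i|>\Delta$ on $X$, we get
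\[
\|x\|_0-\|y\|_0\le|X|\le\frac{\epsilon^2n}{(1-\epsilon)^2}.
\]
In particular, on the designs of Theorem \ref{dich}(2) with $n$ large, both subset selection and the Lasso have monotone support sizes. The oscillation needs two features that occur together only for $0<p<1$. The minimizer jumps, as it does for $p=0$, and the penalty responds to the sizes of the surviving entries, as it does for $p=1$.

The constant $c_p$ also has a meaning when $\epsilon$ is small but does not tend to zero, as in regression models with bounded eigenvalues. Consider the largest support size over all $\lambda\ge\beta$. By Theorem \ref{upper}, the minimizers at $\beta$ locate it in an interval of length $(c_p+O(\epsilon^{1/3}))\epsilon n$. By Theorem \ref{encode} with $r$ proportional to $N$, locating it in an interval shorter than $c_p\epsilon n/(1+\gamma)$ is $\SP$-hard.

Two limitations remain. Our constants are sharp to first order in $\epsilon$, and we do not determine the largest gain for strongly correlated designs. Also, the reduction uses numbers with polynomially many bits, so the hardness is not in the strong sense of \cite{CGWY}.

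\end{document}
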